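# Semidefinite representability of robust linear semi-infinite programs with a scalar index

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear semi-infinite programs whose data are polynomial in an index $t\in[0,1]$ and affine in an uncertain parameter from a semialgebraic convex body $Z\subset\mathbb R^q$. We call $Z$ *exact* if the robust feasible sets of all such programs, or equivalently their robust moment cones, are projections of spectrahedra. We prove that $Z$ is exact if its boundary is analytic and positively curved and the boundary of its polar contains no arc of a rational curve. This covers almost every body defined by one polynomial inequality with positive definite Hessian and degree at least $3q$. None of the three hypotheses can be deleted. In particular, the $\ell_4$ ball is not exact, and a global obstruction rules out an analytic, positively curved body in $\mathbb R^{63}$. A body that is a finite intersection of half-spaces, ellipsoids and bodies satisfying our hypotheses is exact if and only if it is a polytope or one of the intersected bodies. Under the Slater condition, exactness yields a semidefinite optimistic dual and characterizes a semidefinite form of the robust Farkas lemma.

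**Keywords** Robust optimization · Semi-infinite linear programming · Robust moment cone · Semidefinite representation · Sums of squares

**Mathematics Subject Classification** 90C34 · 90C22 · 90C17 · 14P10

## 1 Introduction

A duality theorem becomes a computational tool when the dual problem has a finite description. In robust optimization, and in semi-infinite programming (SIP) with polynomial data, such descriptions are usually semidefinite programs [4,18]. This paper asks when they survive the combination of the two settings.

Consider the uncertain linear SIP problem

$$(USP)\qquad \inf\ \langle c,x\rangle\quad\text{s.t.}\quad \langle a_t(z_t),x\rangle\ge b_t(z_t),\ \ \forall t\in T:=[0,1].$$

The data $a_t(z)\in\mathbb R^n$ and $b_t(z)\in\mathbb R$ are affine in $z$ and polynomial of degree at most $d$ in $t$. Each $z_t$ lies in a compact convex semialgebraic set $Z\subset\mathbb R^q$, $q\ge2$, with nonempty interior. The *robust counterpart* is

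$$(RSP)\qquad \inf\ \langle c,x\rangle\quad\text{s.t.}\quad \langle a_t(z),x\rangle\ge b_t(z),\ \ \forall (z,t)\in Z\times T.$$

Goberna, Jeyakumar, Li and López [10] introduced the *robust moment cone*

$$M=\bigcup_{(z_t)\in Z^T}\operatorname{co}\operatorname{cone}\{(a_t(z_t),b_t(z_t)),\,t\in T;\ (0_n,-1)\}.$$

In terms of $M$, the *optimistic counterpart* of the Lagrangian dual is

$$(ODP)\qquad \sup\{r:(c,r)\in M\}.$$

Under the Slater condition they proved $\inf(RSP)=\max(ODP)$, extending [3], and proposed solving $(RSP)$ through $(ODP)$. Later duality results include [8,25]. To carry out this proposal by semidefinite programming, for all objectives at once, $M$ must be *semidefinite representable* (SDr), that is, a linear image of the solution set of a linear matrix inequality.

For example, take the uncertain constraint

$$\sum_{j=0}^4t^j(x_{0j}+z_1x_{1j}+z_2x_{2j})\ge0,\qquad \forall t\in[0,1].$$

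Its robust feasible set is SDr when $Z$ is a disc and when $Z$ is a square. We shall see that it is not SDr when $Z$ is a half-disc. We shall also see that it is SDr for $Z=\{z_1^4+z_2^4+z_1^2+z_2^2\le1\}$.

The known positive results are as follows. If $T$ is replaced by a finite set and $Z$ is SDr, conic duality gives a representation [4]. Without uncertainty, univariate sums of squares give one [18]; more generally, closed convex hulls of semialgebraic curves are SDr [21]. The factorization of positive semidefinite univariate matrix polynomials [7,12] covers every $Z$ whose polar is a spectrahedron, in particular polytopes and ellipsoids. We know of no other $Z$ for which representability in all degrees had been proved. For other sets one can use multipliers that are polynomial in $t$, which gives approximating hierarchies as in [1]. The theorems on smooth positively curved bodies [13,24] apply to $Z$ itself, but robust feasible sets are in general not smooth.

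In the negative direction, Scheiderer [22] showed that index sets of dimension at least two give non-representable cones in high degree, even without uncertainty. The scalar index is therefore the borderline case. His results also give failure when $Z$ is the convex hull of a moment curve of high degree. Further obstructions appear in [6,9].

Call $Z$ *exact* if $M$ is SDr for all data of all degrees. Our contributions are the following.

Firstly, we prove that $Z$ is exact if its boundary is analytic and positively curved and no rational curve meets the boundary of its polar in infinitely many points (Theorem 2). These hypotheses hold for almost every body $\{g\le0\}$, where $g$ is a polynomial of degree at least $3q$ with positive definite Hessian (Corollary 1).

Secondly, we show that each of the three hypotheses is needed. A finite intersection of half-spaces and analytic positively curved bodies can be exact only if it is a polytope or one of those bodies (Corollary 2). Thus a ball–box uncertainty set that is neither a ball nor a box fails, already in degree four. The $\ell_p$ balls with $p\in\{4/3,3/2,3,4\}$ fail in degree eight (Theorem 4). An analytic positively curved body in $\mathbb R^{63}$ fails in degree six (Theorem 5). In this last case the obstruction lies on the algebraic continuation of the boundary of the polar, away from the polar itself.

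Thirdly, we show that exactness is necessary and sufficient for a semidefinite form of the robust Farkas lemma under the Slater condition (Corollary 3).

Section 2 characterizes exactness by sums of squares. Section 3 proves the positive result and Section 4 the obstructions. Section 5 returns to robust duality, and Section 6 lists what remains open.

## 2 Exact uncertainty sets

Let $\mathcal A_d$ be the space of functions $f(z,t)$ that are affine in $z$ and polynomial of degree at most $d$ in $t$. Put

$$P_d(Z)=\{f\in\mathcal A_d:f\ge0\text{ on }Z\times T\},\qquad Q_m(Z)=\{f\in\mathcal A_{2m}:f\ge0\text{ on }Z\times\mathbb R\}.$$

We call $Z$ *$d$-exact* if $P_d(Z)$ is SDr. SDr sets are stable under affine images, affine preimages, sums and passage to dual cones. In particular, $d$-exactness implies $d'$-exactness for $d'\le d$.

The feasible set of $(RSP)$ is an affine preimage of $P_d(Z)$. The dual cone $P_d(Z)^*$ is generated by the evaluations at points of $Z\times T$, because these form a compact subset of a hyperplane missing the origin. Since $M$ is convex [10, Proposition 1], it is the sum of a linear image of $P_d(Z)^*$ and a ray. Conversely, taking $x=f\in\mathcal A_d$ with the constraints $f(z,t)\ge0$ gives the feasible set $P_d(Z)$ and

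$$M=P_d(Z)^*\times\mathbb R_-.\tag{1}$$

Hence $Z$ is exact if and only if it is $d$-exact for all $d$.

We use standard semialgebraic geometry [5]. A *Nash* function is one that is analytic and semialgebraic. We also use two known facts.

**(F1)** If a closed convex set $C$ is SDr, there is a finite-dimensional space $U$ of semialgebraic functions on $C$ such that every affine function nonnegative on $C$ is a sum of squares of elements of $U$ [23, Theorem 2.10 and Remarks 2.11–2.12]; see also [9,22].

**(F2)** A real symmetric matrix polynomial that is positive semidefinite for all $y\in\mathbb R$ equals $E(y)^\top E(y)$ for a real matrix polynomial $E$ [7,12].

If the polar of $Z$ is a spectrahedron, then membership in $Q_m(Z)$ is a univariate matrix polynomial inequality. So $Q_m(Z)$ is SDr by (F2), and $Z$ is exact by the substitution in the proof of Theorem 1(ii) below.

**Lemma 1** *Let $\Omega$ be a set, and let $u(\varepsilon,\omega)\in\mathbb R^r$ be a convergent power series in $\varepsilon$ for each $\omega\in\Omega$. There are finitely many functions $v_b(\varepsilon,\omega)$ with the following properties.*

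(i) *Each $v_b$ is a linear combination of the components of $u$, with coefficients that are convergent Laurent series in $\varepsilon$ independent of $\omega$. It has no pole at $\varepsilon=0$.*

(ii) *If $F(\omega)=\lim_{\varepsilon\downarrow0}u(\varepsilon,\omega)^\top G_\varepsilon u(\varepsilon,\omega)$ for all $\omega$, where $G_\varepsilon\succeq0$, then $F$ is a sum of squares of linear combinations of the $v_b(0,\cdot)$.*

*Proof* Let $s$ be the rank of the matrix $(u_i(\varepsilon,\omega))_{i,\omega}$ over the field of convergent Laurent series. We may assume $s>0$. Choose a nonzero $s\times s$ minor of least order in $\varepsilon$, with columns $\omega_1,\dots,\omega_s$. Cramer's rule gives

$$u(\varepsilon,\omega)=\sum_bv_b(\varepsilon,\omega)\,u(\varepsilon,\omega_b),$$

and the choice of the minor gives (i). Then $u^\top G_\varepsilon u=v^\top G'_\varepsilon v$, where

$$G'_\varepsilon=\big(u(\varepsilon,\omega_b)^\top G_\varepsilon u(\varepsilon,\omega_{b'})\big)_{b,b'}\succeq0.$$

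The diagonal entries of $G'_\varepsilon$ converge to the numbers $F(\omega_b)$. Hence $G'_\varepsilon$ has a cluster point $G'\succeq0$, and $F=v(0,\cdot)^\top G'v(0,\cdot)$. □

We say that $Z$ has *property* $(S_m)$ if there is a finite-dimensional space $W$ of semialgebraic functions on $\partial Z$ such that every $f\in Q_m(Z)$ can be written

$$f(z,y)=\sum_j\Big(\sum_{i=0}^mw_{ij}(z)y^i\Big)^2\quad\text{on }\partial Z\times\mathbb R,\qquad w_{ij}\in W.$$

The bound $m$ on the degree in $y$ is automatic, since leading terms of squares cannot cancel. The $w_{ij}$ are necessarily bounded, so we may assume that $W$ consists of bounded functions.

**Theorem 1** (i) *If $Z$ is $2m$-exact, it has property $(S_m)$.*

(ii) *If $Z$ has property $(S_m)$, it is $m$-exact.*

*Consequently, $Z$ is exact if and only if it has property $(S_m)$ for all $m$.*

*Proof* (i) We rescale at a regular point as in [22], but only in the index. By (F1) applied to $P_{2m}(Z)^*$, there is a semialgebraic map $u:Z\times T\to\mathbb R^r$ such that each element of $P_{2m}(Z)$ equals $u^\top Gu$ for some $G\succeq0$. By cylindrical decomposition, $u(z,\cdot)$ is analytic outside the fibre over $z$ of a semialgebraic set $\Sigma$ whose fibres have at most $k$ points. Fix $k+1$ values $\tau\in\,]0,1[$. The sets $S_\tau=\{z\in\partial Z:(z,\tau)\notin\Sigma\}$ cover $\partial Z$.

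Let $f\in Q_m(Z)$. Since $f(z,(t-\tau)/\varepsilon)\in P_{2m}(Z)$,

$$f(z,y)=u(z,\tau+\varepsilon y)^\top G_\varepsilon\,u(z,\tau+\varepsilon y)\quad\text{whenever }\tau+\varepsilon y\in T.$$

Apply Lemma 1 on $\Omega=S_\tau\times\mathbb R$. The functions $v_b(0,\cdot)$ are independent of $f$, and are finite linear combinations of the functions $y^l\partial_t^lu_i(z,\tau)$. This gives a suitable space on $S_\tau$. Refine the cover to a semialgebraic partition, extend the functions by zero, and add the spaces.

(ii) The cone $Q_m(Z)$ is the preimage, under restriction to $\partial Z\times\mathbb R$, of the cone of sums of squares from a finite-dimensional space. Hence it is SDr. The cone $P_m(Z)$ is the preimage of $Q_m(Z)$ under

$$f\mapsto(1+y^2)^mf\big(z,\,y^2/(1+y^2)\big).\qquad\square$$

The decision variable does not reappear until Section 5, and we use the letter $x$ freely in the meantime.

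## 3 Robust moment cones: representability

An *ovaloid* is a compact convex body whose boundary is a Nash hypersurface with positive definite second fundamental form everywhere. After a translation, assume $0\in\operatorname{int}Z$. The polar

$$Z^\circ=\{\gamma:\langle\gamma,z\rangle\le1\ \ \forall z\in Z\}$$

of an ovaloid is again an ovaloid. A *rational curve* is the image of a nonconstant algebraic map $\mathbb P^1(\mathbb C)\to\mathbb P^q(\mathbb C)$.

**Theorem 2** *Let $Z$ be an ovaloid such that no rational curve meets $\partial Z^\circ$ in infinitely many points. Then $Z$ is exact.*

Fix $m$. Every nonzero $f\in Q_m(Z)$ has the form

$$f(z,y)=f_0(y)\big(1-\langle\gamma(y),z\rangle\big).\tag{2}$$

Here $f_0\ge0$ and $f_0\gamma$ are polynomials of degree at most $2m$, and $\gamma$ takes values in $Z^\circ$. Being rational and bounded, $\gamma$ is continuous on $\mathbb R\cup\{\infty\}$. We call such a $\gamma$ a *path*.

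The proof first shows that a path can approach $\partial Z^\circ$ only near boundedly many points and to bounded order. It then encloses each path in a spectrahedron of bounded size, to which (F2) applies. The spectrahedron depends on the path, but the resulting space $W$ does not.

**Lemma 2** *Under the hypotheses of Theorem 2, there are $k\in\mathbb N$ and $C>0$ such that every path $\gamma$ admits points $\gamma_1,\dots,\gamma_k\in Z^\circ$ with*

$$\min_i\|\gamma(y)-\gamma_i\|^k\le C\operatorname{dist}(\gamma(y),\partial Z^\circ),\qquad\forall y\in\mathbb R.$$

*Proof* Write $\delta(y)=\operatorname{dist}(\gamma(y),\partial Z^\circ)$. For $\tau>0$, let $\omega(\tau)$ be the minimum of $1$ and the infimum of $\max_{[y_1,y_2]}\delta$. The infimum is over all paths and all $y_1<y_2$ with $\|\gamma(y_1)-\gamma(y_2)\|\ge\tau$. The function $\omega$ is semialgebraic and nondecreasing.

Suppose $\omega(\tau)=0$. Then a sequence of arcs of paths converges in the Hausdorff metric to a connected subset of $\partial Z^\circ$ of diameter at least $\tau$. Every sequence of rational curves of bounded degree in $\mathbb P^q(\mathbb C)$ has a subsequence converging to a finite union of rational curves, by Gromov compactness [17, Theorem 5.3.1]. One of these curves meets $\partial Z^\circ$ in infinitely many points, a contradiction.

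Thus $\omega>0$. Being semialgebraic, it satisfies $\tau^k\le C\omega(\tau)$ for $\tau\le\operatorname{diam}Z^\circ$, for every large $k$ and a suitable $C$.

The line splits into a uniformly bounded number of intervals on which $\delta$ is monotone. Let the $\gamma_i$ be the values of $\gamma$ at their endpoints, including $\infty$, repeated if necessary. For each $y$, the value $\delta(y)$ is the maximum of $\delta$ between $y$ and one of these endpoints. The inequality follows. □

Fix a point of $\partial Z^\circ$. Choose Euclidean coordinates in $\mathbb R^{q-1}\times\mathbb R$, centred at this point, in which $\partial Z^\circ$ is locally the graph of a Nash function $\psi$ with $\nabla\psi(0)=0$ and $\nabla^2\psi(0)\succ0$. By positive curvature and compactness, all $\gamma=(v^*,a)\in Z^\circ$ satisfy $\|v^*\|^2\le Ca$. The supporting affine functions at nearby boundary points are

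$$\ell_v(\gamma)=a-\psi(v)-\langle\nabla\psi(v),v^*-v\rangle .$$

As in [24], we use the Artin–Mazur description of Nash functions [5, Chapter 8]. After an affine change of the auxiliary coordinates, it provides:

- Nash functions $s_1=\psi,s_2,\dots,s_r$ vanishing to second order at $0$;
- a polynomial map $h(v,s)=s+O(\|(v,s)\|^2)$ with $h(v,s(v))=0$.

Let $Y=\{\zeta(v):=(v,s(v)):v\text{ near }0\}\subset\mathbb R^D$. We shrink it so that $v\mapsto\zeta(v)$ is $2$-Lipschitz.

For a matrix polynomial $S(x,x')=\sum S_{\alpha\beta}x^\alpha x'^\beta$, put $|S|=\sum\|S_{\alpha\beta}\|$, using operator norms. Call $S$ *symmetric* if $S(x,x')^\top=S(x',x)$. The kernel in the next lemma is a form of the second divided difference used in the theory of matrix convex functions [16].

**Lemma 3** *There are polynomials $u(\zeta,\zeta')$ and $K_\gamma(\zeta,\zeta')$, with $u(0,0)=1$ and $K_\gamma$ affine in $\gamma$, such that*

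$$K_\gamma(\zeta,\zeta)=u(\zeta,\zeta)\,\ell_v(\gamma)\qquad\text{for }\zeta=\zeta(v).$$

*Moreover, there are $\rho_0,C_1>0$ and a matrix $R_0\succ0$ with the following property. For $0<\rho\le\rho_0$ and $\gamma=(v^*,a)\in Z^\circ$, in the variables $x=\zeta/\rho$ and $x'=\zeta'/\rho$,*

$$K_\gamma=e(x)^\top\big(I+S(x,x')\big)e(x')\quad\text{on }Y\times Y.$$

*Here $S$ is symmetric, its degree is bounded independently of $\rho$ and $\gamma$, $|S|\le1/8$, and one of two cases holds:*

(a) *$a\ge\rho^2$ and $e=\sqrt a$;*

(b) *$\|\gamma\|\le C_1\rho$ and $e(x)=\big(R_0^{1/2}(\rho x-\zeta(v^*)),\ \sqrt{a-\psi(v^*)}\big)$.*

*Proof* Put

$$H(\zeta,\zeta')=\int_0^1Dh(\zeta'+\theta(\zeta-\zeta'))\,d\theta=(H_v,H_s).$$

Then $H(\zeta,\zeta')=H(\zeta',\zeta)$, $H(0,0)=(0,I)$, and $H(\zeta,\zeta')(\zeta-\zeta')=0$ on $Y\times Y$. Let $u=\det H_s$, and let $\chi$ be the first row of $-\operatorname{adj}(H_s)H_v$. We have $\chi(0,0)=0$ and

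$$u\cdot(s_1-s_1')=\langle\chi,v-v'\rangle\quad\text{on }Y\times Y.\tag{3}$$

In particular, $\chi=u\nabla\psi(v)$ on the diagonal of $Y\times Y$. Define

$$K_\gamma=u\cdot(a-s_1)-\langle\chi,v^*-v\rangle .$$

It has the stated diagonal, and by (3) it is symmetric on $Y\times Y$. Hence any $S$ found below can be symmetrized without increasing $|S|$.

Suppose first that $a\ge\Lambda^2\rho^2$, where $\Lambda\ge1$. On $Y$ we may replace $s_1$ by the polynomial $s_1-h_1(\zeta)$, which has no constant or linear terms. This gives $K_\gamma=a(1+S)$ with

$$|S|\le C\big(\rho+\rho^2/a+\rho\|v^*\|/a\big)\le C'(\rho+1/\Lambda).$$

Fixing $\Lambda$ large and taking $\rho_0$ small gives (a).

Suppose now that $a<\Lambda^2\rho^2$. Then $\|\gamma\|\le C_1\rho$. Put $\zeta^*=\zeta(v^*)$ and $\nu=(\chi,-u,0,\dots,0)$. By (3), $\langle\nu(\zeta,\zeta^*),\zeta-\zeta^*\rangle=0$ on $Y$. Therefore

$$K_\gamma-(a-\psi(v^*))u=\langle\nu(\zeta,\zeta')-\nu(\zeta,\zeta^*),\zeta-\zeta^*\rangle=(\zeta-\zeta^*)^\top R(\zeta,\zeta',\zeta^*)(\zeta'-\zeta^*)$$

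for a fixed matrix polynomial $R$.

For $\zeta^*=0$ and $\zeta'=\zeta=\zeta(v)$, this expression equals $\frac12v^\top\nabla^2\psi(0)v+O(\|v\|^3)$. So the $v$-block of $R(0,0,0)$ has positive definite symmetric part. Adding a large multiple of $H(\zeta,\zeta^*)^\top H(\zeta',\zeta^*)$ to $R$ does not change the expression on $Y\times Y$. After doing so and symmetrizing, $R_0:=R(0,0,0)$ is positive definite. Then (b) holds with

$$S=\operatorname{diag}\big(R_0^{-1/2}(R-R_0)R_0^{-1/2},\ u-1\big),$$

and $|S|=O(\rho)$. □

A symmetric kernel is *positive*, written $\succeq0$, if all its finite Gram matrices are positive semidefinite. For a vector-valued function $\varphi$, write $[\varphi]$ for the positive kernel $\langle\varphi(x),\varphi(x')\rangle$. Put

$$A_L=\{0,\dots,L-1\}^D,\qquad J_L=\sum_{\alpha\in A_L}[x^\alpha].$$

Making a kernel positive with a multiplier goes back to Quillen [19]. We need a version whose error term vanishes at prescribed points.

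**Lemma 4** *Let $L,N\in\mathbb N$ and $E>0$. There are $\varepsilon\in\,]0,1[$ and $C_2>0$ with the following property. Suppose that:*

- *$p_1,\dots,p_D$ are real monic univariate polynomials of degree $L-1$ with all roots in $[-\varepsilon,\varepsilon]$;*
- *$e$ is an affine vector function with coefficients of norm at most $E$;*
- *$S$ is symmetric, has degree at most $N$, and $|S|\le1/4$.*

*Then*

$$J_L\cdot e(x)^\top(I+S)e(x')+C_2\,J_{L+N+1}\sum_j[x_jp_j(x_j)]\succeq0 .$$

*Proof* For any vectors $\varphi_\alpha$, the symmetry of $S$ gives

$$\sum_{\alpha,\beta}\varphi_\alpha^\top S_{\alpha\beta}\varphi_\beta\ge-\sum_{\alpha,\beta}\|S_{\alpha\beta}\|\,\|\varphi_\alpha\|^2 .$$

Consequently,

$$J_L\cdot e(x)^\top(I+S)e(x')\succeq\frac34\sum_{\alpha\in A_L}[x^\alpha e]-\frac14\sum_{\alpha\in A_{L+N}\setminus A_L}[x^\alpha e].\tag{4}$$

For $\alpha\in A_{L+N}\setminus A_L$, division by the monic polynomials $x_jp_j(x_j)$ gives

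$$x^\alpha=r_\alpha+\sum_jx_jp_j(x_j)q_{\alpha j}.$$

The $q_{\alpha j}$ have bounded coefficients and exponents in $A_{L+N}$. The remainder $r_\alpha$ has exponents in $A_L$. Its coefficients are $O(\varepsilon)$, since they are polynomials in the roots and vanish when all the roots do.

Now use $[\varphi_1+\dots+\varphi_s]\preceq s\sum[\varphi_i]$. For small $\varepsilon$ and large $C_2$, it yields

$$\sum_{\alpha\in A_{L+N}\setminus A_L}[x^\alpha e]\preceq\sum_{\alpha\in A_L}[x^\alpha e]+C_2J_{L+N+1}\sum_j[x_jp_j(x_j)].$$

Inserting this in (4) proves the lemma. □

*Proof of Theorem 2* Take $k$ from Lemma 2, and put $L=k^2+1$. Let $N\ge2L$ bound the degrees in Lemma 3, and let $E$ bound the coefficients of $e$ there. Take $\varepsilon$ and $C_2$ from Lemma 4. Choose $\rho_0>\rho_1>\dots>\rho_k>0$ such that the shells

$$\{\gamma:\ \varepsilon\rho_l/2<\|\gamma\|<(C_1+1)\rho_l\},\qquad l=0,\dots,k,$$

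are disjoint. All constants below are independent of the path and of $y$.

Let $f$ be as in (2). One of the shells contains none of $\gamma_1,\dots,\gamma_k$; let $\rho$ be its scale. Call $\gamma_i=(v_i,a_i)$ *inner* if $\|\gamma_i\|\le\varepsilon\rho/2$. Put $x^{(i)}=\zeta(v_i)/\rho$ if $\gamma_i$ is inner, and $x^{(i)}=0$ otherwise. The polynomials

$$p_j(x_j)=\prod_{i=1}^k\big(x_j-x^{(i)}_j\big)^k$$

satisfy the hypothesis of Lemma 4 and do not depend on $y$.

Fix $y$, and apply Lemma 3 to $\gamma=\gamma(y)$. We claim that

$$p_j(x_j)=\langle\omega_j(x),e(x)\rangle\tag{5}$$

for polynomial vectors $\omega_j$ of degree less than $L$ with bounded coefficients.

In case (a), take $\omega_j=p_j/\sqrt a$. In case (b), the point $x^*=\zeta(v^*)/\rho$ is bounded, and $p_j(x_j)-p_j(x_j^*)$ is divisible by $x_j-x_j^*$. So it suffices to show that $|p_j(x_j^*)|\le C\sqrt{a-\psi(v^*)}$. For every $i$,

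$$|p_j(x^*_j)|\le C\|\gamma-\gamma_i\|^k .$$

If $\gamma_i$ is inner, this follows from the $i$-th factor of $p_j$. Otherwise it follows from $\|\gamma-\gamma_i\|\ge\rho$. Lemma 2 now gives

$$|p_j(x^*_j)|\le C\operatorname{dist}(\gamma,\partial Z^\circ)\le C(a-\psi(v^*)).$$

Since $a-\psi(v^*)$ is bounded, (5) follows.

By (5), for a small fixed $\theta>0$ we have

$$K_\gamma-\theta\sum_j[p_j(x_j)]=e(x)^\top(I+S')e(x'),$$

where $S'$ is symmetric, has degree at most $N$, and $|S'|\le1/4$. By Lemma 4, the kernel

$$\Phi_y=f_0(y)\Big(J_L\cdot\Big(K_{\gamma(y)}-\theta\sum_j[p_j(x_j)]\Big)+C_2J_{L+N+1}\sum_j[x_jp_j(x_j)]\Big)$$

is positive on $Y\times Y$ for every $y\in\mathbb R$.

Because $K_\gamma$ is affine in $\gamma$, the kernel $\Phi_y$ is polynomial in $y$. It lies in $W_0\otimes W_0$, where $W_0$ is the space of restrictions to $Y$ of the polynomials up to some fixed degree, which we take to be at least $L$. In a basis of $W_0$, it is therefore a positive semidefinite matrix polynomial. By (F2), $\Phi_y(\zeta,\zeta)$ is a sum of squares from $W_0\otimes\mathbb R[y]$. On the diagonal $\zeta=\zeta'=\zeta(v)$ we obtain

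$$J_L\,u\,f_0(y)\,\ell_v(\gamma(y))=\Phi_y(\zeta,\zeta)+\sum_j\sigma_j\,f_0(y)\,p_j(x_j)^2,\qquad\sigma_j:=\theta J_L-C_2x_j^2J_{L+N+1}.$$

The functions $J_Lu$ and $\sigma_j$ depend on $f$ only through the choice among $k+1$ scales. All of them are positive on a fixed neighbourhood of $v=0$. Also, $f_0$ is a sum of squares. On this neighbourhood, $f_0(y)\ell_v(\gamma(y))$ is thus a sum of squares of polynomials in $y$ with coefficients in the fixed space

$$\sum_{\rho\in\{\rho_0,\dots,\rho_k\}}(J_Lu)^{-1/2}\Big(W_0+\sum_j\sigma_j^{1/2}W_0\Big).$$

Finitely many such neighbourhoods cover $\partial Z^\circ$. Polarity is a semialgebraic bijection $\partial Z^\circ\to\partial Z$, under which $\gamma\mapsto1-\langle\gamma,z\rangle$ in (2) is a positive semialgebraic multiple of $\ell_v$. Hence $Z$ has property $(S_m)$, and Theorem 1 applies. □

**Corollary 1** *Let $Z=\{g\le0\}$ be a convex body, where $g$ is a polynomial with positive definite Hessian. Then $Z$ is exact in each of the following cases:*

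(i) *$q=2$ and the complex projective curve $g=0$ is nonsingular;*

(ii) *$\deg g\ge3q$ and $g$ lies outside a certain countable union of proper algebraic subsets of the coefficient space, which has measure zero.*

*Proof* The set $Z$ is an ovaloid, and $\partial Z^\circ$ lies on the dual $X^\vee$ of the projective hypersurface $X=\{g=0\}$.

(i) If $\deg g=2$, then $Z$ is an ellipse. Otherwise $X$ has positive genus and $X^\vee$ is birational to $X$. So Theorem 2 applies.

(ii) For general $g$, the hypersurface $X$ is smooth, and its Gauss map onto $X^\vee$ is finite. Moreover, no hyperplane is tangent to $X$ at $q+1$ points. Indeed, a hyperplane with $q+1$ marked points depends on $q^2+q-1$ parameters. Since $\deg g\ge2q+1$, tangency at these points imposes $q(q+1)$ independent linear conditions on $g$.

A rational curve in $X^\vee$ would therefore be the image of a curve in $X$ of gonality at most $q$. By [2, Proposition 3.8], every curve on a very general hypersurface of degree $e\ge2q-2$ in $\mathbb P^q$ has gonality at least $e-2q+3$. This exceeds $q$ when $e\ge3q$. So $X^\vee$ contains no rational curve, and Theorem 2 applies. □

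## 4 Robust moment cones: obstructions

The first obstruction is a worst-case slack that vanishes to different orders on the two sides of an index. Its proof degenerates a curve to one with an isolated real point. Scheiderer [20] used degenerations of curves to show that degree bounds for sums of squares can blow up.

**Theorem 3** *Let $f\in Q_m(Z)$ and $\mu(\sigma)=\min_{z\in Z}f(z,\sigma)$. Suppose that $\mu(-\sigma)>0$ for small $\sigma>0$, and that $\mu(\sigma)/\mu(-\sigma)\to0$ as $\sigma\downarrow0$. Then $Z$ is not $4m$-exact.*

*Proof* Since $\mu$ is semialgebraic, there are $\kappa>\kappa'\ge0$ such that $\mu(\sigma)=o(\sigma^\kappa)$ and $\sigma^{\kappa'}=O(\mu(-\sigma))$ as $\sigma\downarrow0$. Choose an integer $L$ with $L(\kappa-\kappa')>\kappa'$. For small $\eta>0$, put

$$\delta=\eta^L,\qquad r_\eta(y)=\frac{y^2+\eta}{y-1},\qquad f_\eta(z,y)=\delta^{-\kappa}(y-1)^{2m}f\big(z,\delta r_\eta(y)\big)+4y^2-1 .$$

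Then $f_\eta\in\mathcal A_{4m}$, and $f_\eta\ge0$ for $z\in Z$ and $|y|\ge1/2$. For $|y|\le1/2$ we have $2\delta\eta/3\le-\delta r_\eta\le\delta$. So the first term of $f_\eta$ is at least a positive constant times $\delta^{-\kappa}(\delta\eta)^{\kappa'}$, which tends to infinity. Thus $f_\eta\in Q_{2m}(Z)$ for small $\eta$.

Let $z(\sigma)\in\partial Z$ be a semialgebraic minimizer of $f(\cdot,\sigma)$. For $y>1$,

$$\lim_{\eta\downarrow0}f_\eta\big(z(\delta r_\eta(y)),y\big)=4y^2-1 .$$

Suppose that $(S_{2m})$ holds with a space $W$. For some $N$, all functions $w(z(\sigma))$, $w\in W$, are convergent power series in $\sigma^{1/N}$. Put $\eta=\varepsilon^N$ and $\mathcal R=\mathbb R[y,1/(y-1)]$. Each function $y^iw(z(\delta r_\eta(y)))$ has the form

$$\sum_{l=0}^{N-1}r_\eta(y)^{l/N}h_l(\varepsilon,y),\tag{6}$$

where the $h_l$ are power series in $\varepsilon$ with coefficients in $\mathcal R$.

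Apply Lemma 1 on $\Omega=\,]1,\infty[$. The $v_b$ have the form (6), with Laurent series $h_l$. The functions $r_0^{l/N}$, $0\le l<N$, are linearly independent over $\mathbb R(y)$, because their orders at $y=1$ are distinct modulo $\mathbb Z$. Hence the terms of lowest order in $\varepsilon$ cannot cancel. It follows that the $h_l$ have no pole, and $v_b(0,\cdot)\in\sum_lr_0^{l/N}\mathcal R$. We obtain

$$4y^2-1=\sum_j\Big(\sum_{l=0}^{N-1}r_0^{l/N}h_{jl}\Big)^2,\qquad h_{jl}\in\mathcal R .$$

By the same linear independence,

$$4y^2-1=\sum_j\Big(h_{j0}^2+r_0\sum_{l=1}^{N-1}h_{jl}h_{j,N-l}\Big)\quad\text{in }\mathcal R .$$

Setting $y=0$ gives $-1\ge0$. So $(S_{2m})$ fails, and Theorem 1 applies. □

**Corollary 2** *Let $Z$ be the intersection of finitely many closed half-spaces and ovaloids $Z_1,\dots,Z_k$.*

(i) *If $Z$ is exact, then it is a polytope or equals some $Z_i$.*

(ii) *The converse holds if each $Z_i$ is an ellipsoid or satisfies the hypotheses of Theorem 2.*

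(iii) *If all $Z_i$ are ellipsoids and $Z$ is neither a polytope nor an ellipsoid, then $Z$ is not $4$-exact.*

*Proof* Part (ii) follows from (F2) and Theorem 2. For (i) and (iii), suppose that $Z$ is neither a polytope nor one of the $Z_i$. Then $\partial Z$ is not contained in the bounding hyperplanes. So, for some $i$, the set $Z\cap\partial Z_i$ has nonempty interior in $\partial Z_i$. It is also a proper closed subset of $\partial Z_i$.

Choose a line of nonzero vectors $w+\sigma w'$ containing the outer normals at an interior point and at an exterior point of this subset. Let $z(\sigma)$ maximize $\langle w+\sigma w',\cdot\rangle$ on $Z_i$. The set $\{\sigma:z(\sigma)\in Z\}$ is closed and semialgebraic, contains an interval, and is not $\mathbb R$. After an affine change of $\sigma$, we may assume that $z(\sigma)\in Z$ for small $\sigma\ge0$ and $z(\sigma)\notin Z$ for small $\sigma<0$.

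Let $h_i(\sigma)$ and $h(\sigma)$ be the support functions of $Z_i$ and $Z$ at $w+\sigma w'$. The function $h_i$ is analytic. For small $\sigma\ge0$ we have $h=h_i$. For small $\sigma<0$, strict convexity gives $h_i>h$, so $h_i-h\ge|\sigma|^\kappa$ for some $\kappa>0$.

Take $2m>\kappa$. Let $\tilde h$ be the Taylor polynomial of $h_i$ of order $2m-1$, plus $C\sigma^{2m}$. For large $C$ we have $\tilde h\ge h_i$ on $\mathbb R$. Theorem 3 applies to

$$f(z,\sigma)=\tilde h(\sigma)-\langle w+\sigma w',z\rangle,$$

for which $\mu=\tilde h-h$. This proves (i).

For (iii), we may assume that $Z_i$ is the unit ball. Then $z(\sigma)$ runs along a great circle. Reparametrize it as $((1-\sigma^2)w+2\sigma w')/(1+\sigma^2)$, with $w,w'$ orthonormal. Theorem 3 applies with $m=1$ to $f(z,\sigma)=(1+\sigma^2)(1-\langle z(\sigma),z\rangle)$. □

The second obstruction comes from degenerate curvature. As in [6], the proof reduces to a function that is not a sum of squares even when fractional powers are allowed.

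**Theorem 4** *For $p\in\{4/3,3/2,3,4\}$, the unit $\ell_p$ ball of $\mathbb R^q$ is not $8$-exact.*

*Proof* Suppose that $(S_4)$ holds. Let $a,b,c\in\mathbb R[y]$ have degree at most $8$ and satisfy $a+bx+c|x|^p\ge0$ on $\mathbb R^2$. Then $c\ge0$. On $Z$ we have $p(1-z_2)\ge|z_1|^p$, so

$$a+bz_1/\delta+c\,p(1-z_2)/\delta^p\in Q_4(Z)\qquad\text{for all }\delta>0.$$

Evaluate this at $z=(\delta x,(1-\delta^px^p)^{1/p},0,\dots,0)$, where $x>0$. Expand the elements of $W$ in Puiseux series with a common denominator $N$, put $\delta=\varepsilon^N$, and apply Lemma 1. It follows that $a+bx+cx^p$ is a sum of squares in $\mathbb R[x^{1/N},y]$.

The substitution $x\mapsto x/|x|^p$, together with multiplication by a power of $|x|$, exchanges $a$ with $c$ and $p$ with its conjugate exponent. So the same conclusion holds for the conjugate exponent, with another $N$. Negative powers of $x$ cannot occur in the squares, since lowest terms cannot cancel. We may therefore assume $p\in\{3,4\}$.

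Put $\rho=1+y^2$ and $\lambda=1/4$. Put $\beta=3/2$ if $p=3$, and $\beta=4y$ if $p=4$. Define

$$F=|x|^p-p\rho^{p-1}x+(p-1)\rho^p-2\lambda\beta(x-\rho)+\lambda^2 .$$

For $x\ge0$, and for all $x$ if $p=4$,

$$F=(x-\rho)^2R-2\lambda\beta(x-\rho)+\lambda^2,\qquad R=\begin{cases}x+2\rho,&p=3,\\(x+\rho)^2+2\rho^2,&p=4.\end{cases}\tag{7}$$

We check that $F\ge0$. If $x\ge\rho/2$, then $R\ge\beta^2$, which suffices. Let $x\le\rho/2$. For $p=3$, the first three terms of $F$ have a nonnegative sum by convexity, and the other two are nonnegative. For $p=4$, we have $|x-\rho|R\ge\rho^3\ge2\lambda|\beta|$.

Hence $F=\|G(s,y)\|^2$ for a polynomial vector $G$, where $x=s^N$. Division in $y$ gives

$$G=G_0(s)+yG_1(s)+(x-\rho)H(s,y).$$

On the curve $x=\rho$ we have $F=\lambda^2$. Averaging over $\pm y$ gives $\|G_0\|^2+(s^N-1)\|G_1\|^2=\lambda^2$ for all $s\ge1$. Thus $G_1=0$, and $G_0=\lambda v$ for a constant unit vector $v$. Comparison with (7) yields

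$$-\langle v,H\rangle=\beta+\alpha(x-\rho),\qquad\alpha:=\frac{\|H\|^2-R}{2\lambda}.$$

Give $x$ weight $2$ and $y$ weight $1$. Then $G$ has degree at most $p$, and $H$ has degree at most $p-2$. So $\alpha=0$ if $p=3$, and $\alpha$ is constant if $p=4$. The Cauchy–Schwarz inequality gives

$$\big(\beta+\alpha(x-\rho)\big)^2\le R+2\lambda\alpha .$$

For $p=3$, the point $x=y=0$ gives $9/4\le2$. For $p=4$, one of the points $x=0$, $y=\pm1$ gives $(4+2|\alpha|)^2\le12+|\alpha|/2$. Both inequalities are false. □

*Example 1* Let $g=z_1^4+z_2^4+z_1^2+z_2^2-1$. Its projective curve is nonsingular, so $\{g\le0\}$ is exact by Corollary 1.

For small $\varepsilon>0$, the set $\{g+\varepsilon|z_1|^3\le0\}$ has a positively curved $C^2$ boundary. It is the intersection of the ovaloids $\{g\pm\varepsilon z_1^3\le0\}$ and equals neither, so it is not exact by Corollary 2.

The set $\{z_1^4+z_2^4\le1\}$ has an analytic boundary whose curvature vanishes at four points. It is not exact by Theorem 4.

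In all three cases, the boundary of the polar consists of arcs of curves of genus three. Thus neither analyticity nor positive curvature can be deleted from Theorem 2.

The hypothesis on rational curves cannot be deleted either. The proof uses the connectedness of a covering along a sufficiently mobile rational curve, an idea from the study of rationally connected varieties [15].

**Theorem 5** *There is an ovaloid in $\mathbb R^{63}$ that is not $6$-exact.*

*Proof* *Step 1: a sextic with a quadruple point.* For small $\varepsilon>0$, put

$$A=(1+y^2)^2+\varepsilon(1-y^2)^2,\qquad B=(1+y^2)A+\varepsilon(1-y^2)^3,$$

$$(\gamma_1^0,\gamma_2^0,\gamma_3^0)=\frac AB\,(1-y^2,\ 2y,\ 1+y^2).$$

The sextic $B$ is positive on $\mathbb R$. The quartic $A$ has four distinct nonreal roots $y_1,\dots,y_4$, none of which is a root of $B$. Substitution shows that both

$$E_1=\xi_1^2+\xi_2^2-\xi_3^2\quad\text{and}\quad E_2=(\xi_3-1)(\xi_3^2+\varepsilon\xi_1^2)+\varepsilon\xi_1^3$$

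vanish on this curve. For real $y$, the curve is uniformly close to the unit circle in the plane $\xi_3=1$.

Let $V=\operatorname{span}(1,\gamma^0_1,\gamma^0_2,\gamma^0_3)$, and let $V^{(j)}$ be the span of the $j$-fold products of its elements. Every element of $V$ takes one and the same value at $y_1,\dots,y_4$. Let a subscript $0$ denote the subspace of functions vanishing at $y=0$ and $y=1$. Then

$$V^{(3)}V_0=V^{(4)}_0.\tag{8}$$

To see this, let $\Lambda$ be the line through the points of the curve with parameters $0$ and $1$. The restriction of $E_1$ to $\Lambda$ is a quadratic with exactly these two zeros. So a quartic vanishing at both points is, modulo $E_1$, a quartic vanishing on $\Lambda$. This proves (8).

*Step 2: the ovaloid.* The quartic $G_0=E_1+100(\xi_3-1)E_2$ vanishes on the curve. For $\varepsilon=0$ it equals

$$\xi_1^2+\xi_2^2+\xi_3^2\big(100(\xi_3-1)^2-1\big).$$

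On $\Pi=[-2,2]^2\times[0.8,1.2]$, this function has positive definite Hessian, is positive on $\partial\Pi$, and is negative at $(0,0,1)$. These properties persist under small perturbations, so we may fix $\varepsilon>0$ for which they hold.

Let $\varphi(s)=s^2+s^4$, and split the indices $4,\dots,63$ into three blocks of twenty. As $v$ ranges over any neighbourhood of $0$ in $V$, the functions $\varphi'(v)=2v+4v^3$ span $V^{(3)}$. Since $\dim V^{(3)}\le20$, there are arbitrarily small $\gamma^0_4,\dots,\gamma^0_{63}\in V$ such that $\gamma=\gamma^0$ satisfies:

$$\text{in each block, the functions }\varphi'(\gamma_i)\text{ span }V^{(3)}.\tag{9}$$

Write $\sum_{i\ge4}\varphi(\gamma_i^0)=\vartheta(\gamma^0_1,\gamma^0_2,\gamma^0_3)$, where $\vartheta$ is a quartic with small coefficients. Define

$$G(\xi)=(G_0-\vartheta)(\xi_1,\xi_2,\xi_3)+\sum_{i=4}^{63}\varphi(\xi_i),\qquad C=\{\xi\in\Pi\times\mathbb R^{60}:G(\xi)\le0\}.$$

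Then $C$ is an ovaloid, and $\gamma^0(\mathbb R)\subset\partial C$. Let $Z=(C-o)^\circ$ for an interior point $o$ of $C$.

The hypersurface $\{G=0\}\subset\mathbb C^{63}$ is irreducible, because the leading form of $G$ is singular only in codimension greater than two. Let $X$ be its smooth locus.

*Step 3: an irreducible family of curves.* Complexify the spaces above, and put

$$\mathcal H=\{\gamma\in V^{63}:G(\gamma)=0\text{ and (9) holds}\}.$$

By (9), the differential of $\gamma\mapsto G(\gamma)\in V^{(4)}$ is onto. So $\mathcal H$ is smooth.

The map $\mathrm{ev}:\mathcal H\to X\times X$, $\gamma\mapsto(\gamma(0),\gamma(1))$, is a submersion. Indeed, interpolate two given tangent vectors by some $v\in V^{63}$. Then $\langle\nabla G(\gamma),v\rangle\in V_0^{(4)}$. By (8) and (9), this can be cancelled by adding elements of $V_0$ to the components of $v$ in one block. The map $\gamma\mapsto\gamma(y_1)\in X$ is a submersion for the same reason, with $\operatorname{span}(\gamma^0_1,\gamma^0_2,\gamma^0_3)$ in place of $V_0$.

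We claim that every nonempty fibre of $\mathrm{ev}$ is irreducible. After subtracting constants, such a fibre is given by

$$F_0+F_1+F_2+F_3=0\quad\text{in }Y_0\times Y_1\times Y_2\times Y_3 .$$

Here $Y_0$ parametrizes the first three components, and $Y_1,Y_2,Y_3$ parametrize the blocks. All four are Zariski open subsets of affine spaces. The maps $F_j:Y_j\to V_0^{(4)}$ are submersions for $j\ge1$.

For $j=1,2$, let $L_j$ be the algebraic closure of the function field of $V_0^{(4)}$ in that of $Y_j$. Consider $L_1$ and the pullback of $L_2$ under $u\mapsto\tau-u$. For general $\tau\in V_0^{(4)}$, their branch divisors have no common component. The intersection of their Galois closures is then unramified in codimension one over an affine space, and hence trivial. So the two fields are linearly disjoint. Since $F_1$ and $F_2$ are submersions, it follows that $\{F_1+F_2=\tau\}$ is irreducible.

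An open morphism with irreducible target and irreducible general fibres has an irreducible source. Applying this to the projection onto $Y_0\times Y_3$ proves the claim, because $\tau=-F_0-F_3$ is general at a general point. Applying it to $\mathrm{ev}$ shows that $\mathcal H$ is irreducible.

*Step 4: coverings stay connected.* Let $\pi:\tilde X\to X'$ be a connected finite unramified covering of the complement $X'$ of a hypersurface in $X$. We claim that, for general $\gamma\in\mathcal H$, the smooth curve

$$\Gamma_\gamma=\{(y,\tilde\xi)\in\mathbb C\times\tilde X:B(y)\ne0,\ \gamma(y)=\pi(\tilde\xi)\}$$

is connected.

Consider the triples $(\gamma,\tilde\xi_0,\tilde\xi_1)$ with $\pi(\tilde\xi_0)=\gamma(0)$ and $\pi(\tilde\xi_1)=\gamma(1)$. They map submersively to $\tilde X\times\tilde X$ with irreducible fibres, so they form an irreducible variety.

Over a dense Zariski open subset of $\mathcal H$, the curves $\Gamma_\gamma$ form a topologically locally trivial family of coverings of punctured planes. Over this subset, the triples for which $(0,\tilde\xi_0)$ and $(1,\tilde\xi_1)$ lie in the same component of $\Gamma_\gamma$ form an open and closed set. It is nonempty by path lifting, so it contains all triples. This proves the claim.

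*Step 5: failure of $(S_3)$.* Every real $\gamma\in\mathcal H$ near $\gamma^0$ maps $\mathbb R$ into $\partial C$. Hence $B(y)(1-\langle\gamma(y)-o,z\rangle)\in Q_3(Z)$. Suppose that $(S_3)$ holds. By polarity, there is a fixed finite-dimensional space $W$ of semialgebraic functions on $\partial C$ such that, for each of these $\gamma$,

$$B(y)\langle\nabla G(\xi),\xi-\gamma(y)\rangle=\sum_jg_j(\xi,y)^2,\qquad g_j\in W\otimes\mathbb R[y],\quad\deg_yg_j\le3 .\tag{10}$$

The points $\gamma(0)$ fill an open subset of $\partial C$. Choose a nonempty connected open subset $O$ of it on which all elements of $W$ are Nash. They generate a finite extension of $\mathbb C(X)$. After shrinking $O$, they therefore continue to regular functions on a covering $\tilde X\to X'$ as in Step 4, and (10) holds on $\tilde X\times\mathbb C$. Since $C$ is positively curved, we may also assume that $\nabla^2G$ is nondegenerate on every tangent space of $X'$.

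The real $\gamma$ near $\gamma^0$ with $\gamma(0)\in O$ are Zariski dense in the smooth irreducible variety $\mathcal H$. So one of them is nonconstant, has connected $\Gamma_\gamma$, and satisfies

$$\xi^*:=\gamma(y_1)=\dots=\gamma(y_4)\in X'.$$

By (10), $g_j(\gamma(y),y)=0$ for real $y$ near $0$. Hence each $g_j$ vanishes on all of $\Gamma_\gamma$. Take $\tilde\xi$ over $\xi^*$. The polynomial $g_j(\tilde\xi,\cdot)$ has degree at most three and vanishes at $y_1,\dots,y_4$, so it is zero.

The left side of (10), as a function on $X$, therefore vanishes to second order at $\xi^*$ for every real $y$. Its value shows that $\xi^*-\gamma(y)$ is tangent to $X$ at $\xi^*$. Its differential shows that this vector is $\nabla^2G(\xi^*)$-orthogonal to the tangent space. By nondegeneracy, $\gamma(y)=\xi^*$ for all $y$, a contradiction. So $(S_3)$ fails, and Theorem 1 applies. □

Ovaloids are second-order cone representable [24], and so are $\ell_p$ balls with rational $p$. Thus all the sets in Corollary 2 and Theorems 4 and 5 give second-order cone programs when the index set is finite.

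## 5 Semidefinite robust Farkas' lemma

We now translate exactness into robust duality. The data satisfy the *Slater condition* if some $x_0$ has $\langle a_t(z),x_0\rangle>b_t(z)$ for all $(z,t)\in Z\times T$. Farkas lemmas with semidefinite certificates for other classes of semi-infinite systems appear in [14].

**Corollary 3** (Semidefinite robust Farkas' lemma: characterization) *The following are equivalent.*

(i) *$Z$ is $d$-exact.*

(ii) *For all data of degree at most $d$ satisfying the Slater condition, there is an affine symmetric matrix function $\mathcal L(c,r,w)$ such that, for every $(c,r)\in\mathbb R^{n+1}$, these statements are equivalent:*

1) $\big[\langle a_t(z),x\rangle\ge b_t(z),\ \forall(z,t)\in Z\times T\big]\Rightarrow\langle c,x\rangle\ge r$;

2) *$\mathcal L(c,r,w)\succeq0$ for some $w$.*

*In this case, whenever $\inf(RSP)$ is finite,*

$$\inf(RSP)=\max(ODP)=\max\{r:\mathcal L(c,r,w)\succeq0\}.$$

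*Proof* The cone $M$ is convex, so it equals the characteristic cone of the robust system. That system has continuous data on the compact set $Z\times T$, so the Slater condition makes $M$ closed [11, Theorem 5.3(ii)]. By [10, Corollary 3], statement 1) is then equivalent to $(c,r)\in M$.

Thus (ii) says that $M$ is SDr for all such data. By Section 2, this follows from (i). Conversely, the data leading to (1) have the Slater point $f\equiv1$, so (ii) implies (i). The last assertion follows from [10, Theorem 1]. □

## 6 Conclusion

For robust linear SIP with a scalar polynomial index, semidefinite representability of the uncertainty set does not imply that of the robust moment cone. It does for analytic, positively curved sets whose polar has no rational arc on its boundary, and each of these three hypotheses is needed. Among finite intersections of such sets, ellipsoids and half-spaces, the exact bodies are precisely the polytopes and the individual bodies.

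Our positive theorem gives no explicit bound on the size of the representation. The negative theorems concern exact representations valid for all objectives, and do not exclude approximations. We have not classified the exact ovaloids whose polars have rational boundary arcs. We have also not decided the $\ell_p$ balls for rational $p>1$ outside $\{4/3,3/2,2,3,4\}$, or the ball–box sets in degrees two and three.
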